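# Exact Worst-Case Gain Margins for Low-Gain Integral Control of Stable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integral control of uniformly exponentially stable nonlinear plants with bounded Jacobians. Simpson-Porco proved local exponential stability at low gain when the reduced dynamics are contracting on convex invariant sets. We show that, on closed sets of this kind, a uniformly Hurwitz Jacobian suffices. When the assumptions hold globally, we also determine the gain margin for global exponential stability. Over all plants with a given steady-state map and a given $\mathscr L_2$ bound $\ell$ on their dynamic lag, the margin is exactly $1/(\ell\gamma)$, where $\gamma\in[1,\infty]$ is the peak sensitivity of the reduced loop. We bound $\gamma$ under a pointwise condition that is strictly weaker than contraction. For two outputs and arbitrary set-points we compute it: $1/\gamma$ is the infimum of the cosine of the rotation angle of the steady-state gain matrix. For three or more outputs, an example shows that the Hurwitz condition alone can leave a margin of zero.

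**Index Terms.** Integral control, nonlinear systems, gain margin, singular perturbation, Markus–Yamabe problem.

## I. Introduction

An integrator is often added to a stable process about which little is known beyond its steady-state behaviour and its speed of response. The designer then needs to know which steady-state characteristics allow integral action, and how much gain is safe.

For a stable linear plant with transfer matrix $\hat G(s)$, the first question was answered by Davison [2] and Morari [3]. The controller $\dot\eta=-\varepsilon e$, $u=K\eta$ is stabilizing for small $\varepsilon>0$ if $-\hat G(0)K$ is Hurwitz. For nonlinear plants, Desoer and Lin [4] required a strongly monotone steady-state map. Simpson-Porco [1, Theorem 3.1] relaxed this to contraction of the slow, or reduced, dynamics in some norm. His conclusion is local, and the gain bound in his proof tends to zero with the contraction rate.

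Later work treats input constraints under monotonicity [5], [6]. Cothren, Bullo and Dall'Anese [7] give explicit global estimates for two-time-scale systems, and Gokhale et al. [8] prove global exponential tracking for neural network models. Both assume contracting reduced dynamics. Frequency-domain gain bounds are known for single-input linear plants with static nonlinearities [9], [10]. The qualitative link between exponential stability of a two-time-scale system and that of its subsystems is classical [11]. These results do not identify the largest safe gain for a multivariable nonlinear plant.

Removing contraction brings in the Markus–Yamabe problem, which asks whether an equilibrium is globally attractive when the Jacobian is Hurwitz everywhere. The answer is yes in the plane [12], [13] and no in dimension three [14], [15]. Positive results in higher dimensions use contraction of areas [16]–[19]. We borrow that idea, but a gain margin requires a sharp input-output estimate in addition to attractivity.

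*Contributions.* There are two main results.

First, Theorem 3.2 obtains the conclusion of [1, Theorem 3.1] with contraction replaced by the Davison–Morari condition, imposed uniformly. Under global assumptions it gives the exact worst-case gain margin, and the exact worst-case sensitivity of the full closed loop, for every steady-state map satisfying that condition. Sufficiency is a small-gain argument [20]. Necessity is in the spirit of converse small-gain theorems such as [21], and is proved by constructing a finite-dimensional plant in the class under study.

Second, Theorem 4.1 estimates the margin from the Jacobian of the steady-state map. For two outputs and arbitrary set-points the estimate is an equality. In that case the linearized reduced models determine both whether global low-gain regulation is possible and the range of safe gains (Corollary 4.2). This fails for three or more outputs (Proposition 4.4).

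### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|y\|_T^2=\int_0^T|y(t)|^2dt$. A *path* is an absolutely continuous function with square-integrable derivative. The matrix measure of a linear operator $\mathcal L$ on a normed space is $\mu(\mathcal L)=\lim_{t\downarrow0}(\|e^{t\mathcal L}\|-1)/t$, in the induced norm. The planar rotation by $\theta$ is $R_\theta$, and $R_\perp$ is the rotation by a right angle. The letter $c$ denotes positive constants that may change between occurrences.

## II. Problem Setup and Assumptions

The plant and the controller are
$$\dot x=f(x,u,w),\qquad e=h(x,u,w),\tag{1}$$
$$\dot\eta=-\varepsilon e,\qquad u=k(\eta),\tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e,\eta\in\mathbb R^p$. The constant $w\in\mathcal W$ collects references, disturbances and parameters. We use the standing assumptions of [1], with the neighbourhoods made explicit and without Lipschitz continuity of the Jacobians.

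**Assumption 2.1 (Plant and Feedback).** There are constants $L,a>0$, $M_0\ge1$, $r\in(0,\infty]$ and open sets $\mathcal U_w\subseteq\mathbb R^m$ such that, for every $w\in\mathcal W$:

- **(A1)** there is a $C^1$ map $\pi_x(\cdot,w)$ on $\mathcal U_w$ with $f(\pi_x(u,w),u,w)=0$ and $\|\partial_u\pi_x\|\le L$;
- **(A2)** $f$ and $h$ are $C^1$ in $(x,u)$, with partial Jacobians bounded by $L$, on the set where $u\in\mathcal U_w$ and $|x-\pi_x(u,w)|<M_0r$;
- **(A3)** for constant $u\in\mathcal U_w$, the deviation $\xi=x-\pi_x(u,w)$ satisfies $|\xi(t)|\le M_0e^{-at}|\xi(0)|$ whenever $|\xi(0)|<r$;
- **(A4)** $k$ is $C^1$ on $\mathbb R^p$ and $\|Dk\|\le L$.

Define the steady-state map, its composition with $k$, and the steady-state gain by
$$\pi(u,w)=h(\pi_x(u,w),u,w),\qquad \Pi(\eta,w)=\pi(k(\eta),w),\qquad G=\partial_\eta\Pi .$$
Then $\|G\|\le L_{\rm s}:=L^2(L+1)$. The *reduced dynamics* are
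$$\dot\eta=-\Pi(\eta,w).\tag{3}$$

We summarize the plant dynamics by one number. Let $d=h(x,k(\eta),w)-\Pi(\eta,w)$ be the departure of the error from its steady-state value. Call a plant trajectory on $[0,T]$ *admissible* if $u=k(\eta)$ for a path $\eta$, and $u(t)\in\mathcal U_w$ and $|\xi(t)|<r$ throughout. A number $\ell>0$ is a *lag bound* if there is $\beta\ge0$ such that
$$\|d\|_T\le\ell\|\dot\eta\|_T+\beta|\xi(0)|\tag{4}$$
for all $w$, all $T$ and all admissible trajectories. For a linear plant with $k(\eta)=K\eta$, this means $\ell\ge\|(\hat G(s)-\hat G(0))K/s\|_{\mathcal H_\infty}$.

**Lemma 2.2 (Finite Lag).** Under (A1)–(A4) there are $b,c>0$, independent of $w$, such that admissible trajectories satisfy
$$|\xi(t)|\le ce^{-bt}|\xi(0)|+c\int_0^te^{-b(t-s)}|\dot\eta(s)|\,ds.\tag{5}$$
In particular, a lag bound exists.

*Proof.* Put $g(\xi,u)=f(\xi+\pi_x(u,w),u,w)$, so that $\dot\xi=g(\xi,u)-\partial_u\pi_x\,\dot u$. For $|\xi|<M_0r$ we have $\|\partial_\xi g\|\le L$ and $\|\partial_ug\|\le L^2+L$. Choose $T_0$ with $M_0e^{-aT_0}=1/2$.

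Given $t_0$, let $\tilde\xi$ solve $\dot{\tilde\xi}=g(\tilde\xi,u(t_0))$ with $\tilde\xi(t_0)=\xi(t_0)$. Then
$$|g(\xi(t),u(t))-g(\tilde\xi(t),u(t_0))|\le L|\xi(t)-\tilde\xi(t)|+(L^2+L)\int_{t_0}^t|\dot u|.$$
By Gronwall's inequality and (A3), for $t_0\le t\le t_0+T_0$,
$$|\xi(t)|\le M_0e^{-a(t-t_0)}|\xi(t_0)|+c\int_{t_0}^t|\dot\eta| .$$
Iterating over windows of length $T_0$ gives (5) with $b=(\ln2)/T_0$. Since $|d|\le L|\xi|$, Young's convolution inequality gives (4). $\square$

## III. Low-Gain Stability Without Contraction, and the Exact Margin

We impose two conditions on the reduced dynamics.

- **(A5)** For each $w$ there is a nonempty closed convex set $\mathcal C_w$, forward invariant for (3), with $k(\mathcal C_w)\subseteq\mathcal U_w$.
- **(A6)** There is $\delta>0$ such that every eigenvalue of $G(\eta,w)$ has real part at least $\delta$, for all $w\in\mathcal W$ and $\eta\in\mathcal C_w$.

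Condition (A5) is that of [1], where closedness is implicit in the appeal to the contraction theorem. Condition (A6) is the Davison–Morari condition. It confines $G$ to the compact set $\mathcal G$ of matrices with norm at most $L_{\rm s}$ and spectrum in $\{\operatorname{Re}s\ge\delta\}$.

We speak of the *global setting* if $r=\infty$, $\mathcal U_w=\mathbb R^m$ and $\mathcal C_w=\mathbb R^p$. Then (A5) is automatic. We speak of the *global set-point setting* if, in addition, $\mathcal W=\mathcal W_1\times\mathbb R^p$ and $\pi(u,w)=\pi_0(u,w_1)-w_2$.

Contraction is not needed for the existence of an equilibrium.

**Lemma 3.1 (Equilibrium).** Under (A1)–(A6), $\Pi(\cdot,w)$ has exactly one zero $\bar\eta_w$ in $\mathcal C_w$. There is $\sigma>0$, independent of $w$, such that
$$|\Pi(\eta,w)|\ge\sigma|\eta-\bar\eta_w|,\qquad\eta\in\mathcal C_w.\tag{6}$$

*Proof.* Fix $w$ and suppress it. The matrices $(I+tG)/(1+t)$, with $t\ge0$ and $G\in\mathcal G$, lie in a compact set of invertible matrices. Hence $\|(I+tG)^{-1}\|\le c_0/(1+t)$ for some $c_0$.

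Let $\mathcal E$ be the subspace parallel to the affine hull of $\mathcal C$. Invariance gives $\Pi(\mathcal C)\subseteq\mathcal E$. Take $\eta_0$ in the relative interior $\operatorname{ri}\mathcal C$. The implicit function theorem, applied in the affine hull, gives a unique maximal $C^1$ branch $\nu:[0,t_+)\to\operatorname{ri}\mathcal C$ of solutions of
$$\nu+t\Pi(\nu)=\eta_0,\qquad\nu(0)=\eta_0.\tag{7}$$
It satisfies $\dot\nu=-(I+tG(\nu))^{-1}\Pi(\nu)$.

For $t\le1$, Gronwall's inequality gives $|\Pi(\nu)|\le e^{c_0L_{\rm s}}|\Pi(\eta_0)|$. For $t\ge1$, (7) gives $|\dot\nu|\le c_0|\nu-\eta_0|/t^2$. With $\sigma=e^{-c_0(L_{\rm s}+1)}$ it follows that
$$\sigma|\nu-\eta_0|\le|\Pi(\eta_0)|,\qquad\sigma|\dot\nu|\le c_0|\Pi(\eta_0)|\min\{1,t^{-2}\}.\tag{8}$$
So $\nu$ has a limit $\nu_+\in\mathcal C$ as $t\to t_+$.

Suppose $t_+<\infty$. By maximality, $\nu_+$ lies on the relative boundary of $\mathcal C$. Let $\mathsf n\in\mathcal E$ be a nonzero outward normal there. Invariance gives $\mathsf n^{\mathsf T}\Pi(\nu_+)\ge0$. But (7) gives $t_+\mathsf n^{\mathsf T}\Pi(\nu_+)=\mathsf n^{\mathsf T}(\eta_0-\nu_+)<0$, a contradiction. Thus $t_+=\infty$, and $\Pi(\nu_+)=0$ by (7).

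For each $t$, $\nu(t)$ depends continuously on $\eta_0$, by the implicit function theorem. By (8), so does $\nu_+$. The zeros of $\Pi$ in $\mathcal C$ are isolated and $\operatorname{ri}\mathcal C$ is connected, so $\nu_+$ is a constant $\bar\eta$. Now (8) gives (6) on $\operatorname{ri}\mathcal C$, and by continuity on $\mathcal C$. Uniqueness follows from (6). $\square$

Define the *reduced sensitivity* $\gamma$ as the least number in $[1,\infty)$ such that
$$\|\dot\nu\|_T\le\gamma\,\|\dot\nu+\Pi(\nu,w)\|_T\tag{9}$$
for all $w$, all $T$ and all paths $\nu:[0,T]\to\mathcal C_w$ with $\nu(0)=\bar\eta_w$. Put $\gamma=\infty$ if there is no such number. This is the $\mathscr L_2$ gain from an output disturbance to the error in the reduced loop, and it does not depend on the plant dynamics. In the global setting, short straight paths show that (9) already forces $\gamma\ge1$.

Write $z=(\xi,\eta-\bar\eta_w)$, and let $r_w\in[0,\infty]$ be the distance from $\bar\eta_w$ to the complement of $\mathcal C_w$. To measure performance we also consider the *disturbed loop*, in which $e=h(x,u,w)+v(t)$ with $v$ locally square integrable.

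**Theorem 3.2 (Stability and Exact Gain Margin).** Assume (A1)–(A6). Let $\ell$ be a lag bound, and put
$$\varepsilon^\star=\frac1{\ell\gamma},$$
with $\varepsilon^\star=0$ if $\gamma=\infty$.

1. *Local stability.* There is $\varepsilon_{\rm loc}>0$ such that the zero-error equilibrium $z=0$ of (1), (2) is locally exponentially stable for all $\varepsilon\in(0,\varepsilon_{\rm loc})$ and all $w\in\mathcal W$.

2. *Regional and global stability.* For each $\varepsilon_0\in(0,\varepsilon^\star)$ there are $M,\lambda>0$ such that
$$|z(t)|\le Me^{-\lambda\varepsilon t}|z(0)|,\qquad t\ge0,\tag{10}$$
for all $\varepsilon\in(0,\varepsilon_0]$, all $w$, and all initial states with $M|z(0)|<\min\{r,r_w\}$. In the global setting this covers every initial state, and the disturbed loop satisfies
$$\|e\|_T\le\frac{\gamma}{1-\varepsilon\ell\gamma}\|v\|_T+\frac{c}{\sqrt\varepsilon}|z(0)|,\qquad T\ge0.\tag{11}$$

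3. *Exactness.* In the global setting, let $\mathscr P$ be the class of plants that satisfy (A1)–(A3) globally, have the given map $\pi$, and have lag bound $\ell$ for the given $k$.
   - If $\varepsilon>\varepsilon^\star$, then $z=0$ fails to be globally attractive for some plant in $\mathscr P$ and some $w$.
   - If $0<\varepsilon<\varepsilon^\star$, no smaller coefficient of $\|v\|_T$ in (11) is valid for all plants in $\mathscr P$, even if $c$ may depend on the plant.

Before the proof, we compare this with [1]. A matrix measure bounds the real parts of the eigenvalues, so the contraction hypothesis of [1] implies (A6). Statement 1 therefore contains [1, Theorem 3.1]. Section IV shows that contraction also implies $\gamma<\infty$, so statement 2 applies under the hypotheses of [1] as well. Statement 3 holds for each individual map $\pi$. No criterion for global stability that uses only $\pi$, $k$ and $\ell$ can certify a gain above $\varepsilon^\star$, although a particular plant may tolerate one.

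*Proof of Theorem 3.2.* We prove statement 2 first, then statements 1 and 3.

*Step 1: An energy estimate.* Consider a solution of the disturbed loop with $|\xi|<r$ and $\eta\in\mathcal C_w$ on $[0,T]$. Let $\nu$ run at constant speed from $\bar\eta_w$ to $\eta(0)$ during $[0,1]$, and set $\nu(1+s)=\eta(s/\varepsilon)$ for $0\le s\le\varepsilon T$.

On the first piece, $|\dot\nu+\Pi|\le(1+L_{\rm s})|\eta(0)-\bar\eta_w|$. On the second, $\dot\nu=-e$ and $\dot\nu+\Pi=-(d+v)$. Hence (9) gives
$$\|e\|_T\le\gamma\|d+v\|_T+\gamma(1+L_{\rm s})\varepsilon^{-1/2}|\eta(0)-\bar\eta_w|.$$
By (4), $\|d\|_T\le\varepsilon\ell\|e\|_T+\beta|\xi(0)|$. Rearranging gives (11), with $c$ independent of $w$, $T$ and $\varepsilon\le\varepsilon_0$. In the global setting the closed loop is globally Lipschitz, so this applies to all solutions and all $T$.

*Step 2: Exponential decay.* Take $v=0$. Step 1 gives $\sqrt\varepsilon\|e\|_T\le c|z(0)|$. By (5),
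$$|\xi(T)|+\|\xi\|_T\le c\big(|\xi(0)|+\varepsilon\|e\|_T\big)\le c|z(0)|.$$
By (6), $\sigma\|\eta-\bar\eta_w\|_T\le\|e\|_T+L\|\xi\|_T$. By (2),
$$|\eta(T)-\bar\eta_w|^2\le|\eta(0)-\bar\eta_w|^2+2\varepsilon\|\eta-\bar\eta_w\|_T\|e\|_T .$$
Together these give $c_1\ge1$, independent of $w$, $T$ and $\varepsilon\le\varepsilon_0$, with
$$|z(T)|\le c_1|z(0)|,\qquad\varepsilon\|z\|_T^2\le c_1^2|z(0)|^2.\tag{12}$$

Suppose $2c_1|z(0)|<\min\{r,r_w\}$. The first bound keeps the solution in a compact subset of $\{|z|<\min\{r,r_w\}\}$. So the solution exists for all time, and (12) applies from any starting time. Following Datko [22], we obtain
$$\varepsilon T|z(T)|^2\le c_1^2\,\varepsilon\|z\|_T^2\le c_1^4|z(0)|^2 .$$
Thus $|z|$ is at least halved over every interval of length $4c_1^4/\varepsilon$. This proves (10) with $M=2c_1$ and $\lambda=(\ln2)/(4c_1^4)$.

*Step 3: Local stability.* For each $w$, linearize the series connection of $k$ and the plant at $z=0$. The resulting matrices are uniformly bounded. Differentiating the flow in (A3) shows that the state matrices satisfy $\|e^{tA_w}\|\le M_0e^{-at}$.

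This linear family, with the identity as feedback, satisfies (A1)–(A6) in the global setting. It has a lag bound by Lemma 2.2. Its reduced sensitivity is at most $\sup_{G\in\mathcal G}\|s(sI+G)^{-1}\|_{\mathcal H_\infty}$, which is finite by compactness. By statement 2, the closed-loop linearizations are Hurwitz on a common interval $(0,\varepsilon_{\rm loc})$. Lyapunov's indirect method gives statement 1.

*Step 4: A nearly worst periodic motion.* From now on we work in the global setting. The plant $\dot x=-x$, $e=\pi(u,w)$ belongs to $\mathscr P$. If some solution of (3) does not converge to $\bar\eta_w$, this plant fails to be globally attracted to $z=0$ for every $\varepsilon>0$. Then $\varepsilon^\star=0$ by statement 2, and statement 3 follows. So assume that all solutions of (3) converge to $\bar\eta_w$.

Fix $\varepsilon>0$ and $\gamma'\in(0,\gamma)$. There are $w^*$ and a path $\nu$ starting at $\bar\eta_{w^*}$ for which
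$$\mathcal Q(\nu):=\int\big(|\dot\nu|^2-\gamma'^2|\dot\nu+\Pi(\nu,w^*)|^2\big)\,dt>0 .$$
Extend $\nu$ along (3) until it is within a distance $\varrho$ of $\bar\eta_{w^*}$. This does not decrease $\mathcal Q$. Then join it to $\bar\eta_{w^*}$ by a segment in unit time, which decreases $\mathcal Q$ by at most $\gamma'^2(1+L_{\rm s})^2\varrho^2$. For small $\varrho$ we obtain a closed path with $\mathcal Q>0$. Since $\mathcal Q$ is continuous in the $H^1$ norm, mollification lets us take $\nu$ smooth and periodic.

Put $\eta^*(t)=\nu(\varepsilon t)$, $e^*=-\dot\eta^*/\varepsilon$ and $d^*=e^*-\Pi(\eta^*,w^*)$. These functions are $C^1$ with a common period $T$, and
$$\|e^*\|_T>\gamma'\|d^*\|_T.\tag{13}$$

*Step 5: A plant that sustains this motion.* Let $\alpha=\min\{1,\varepsilon\ell\gamma'\}$. By (13), $\alpha\|d^*\|_T<\ell\|\dot\eta^*\|_T$. The periodic solution $q^*$ of $\tau\dot q=\dot\eta^*-q$ tends uniformly to $\dot\eta^*$ as $\tau\downarrow0$. Fix $\tau>0$ so small that
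$$m^*=\ell^2|q^*|^2-\alpha^2|d^*|^2$$
has positive mean.

Let $E^*$ be the periodic solution of $\dot E=-a_1E+m^*$. As $a_1\downarrow0$, $a_1E^*$ tends uniformly to the mean of $m^*$. Fix $a_1>0$ so small that $E^*>0$.

Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,\infty)$, equal to $1$ on the range of $E^*$. Choose a smooth compactly supported $\psi$ with $0\le\psi(q)\le|q|^2$, and with $\psi(q)=|q|^2$ on the range of $q^*$. Define $\Delta:\mathbb C\setminus\{0\}\to\mathbb R^p$ by $\Delta(\varrho e^{\mathrm j\omega_0t})=\alpha d^*(t)$ for $\varrho>0$, where $\omega_0$ is the angular frequency of period $T$.

By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^p$ with uniformly bounded inverse Jacobian is a diffeomorphism. This applies to $\Pi(\cdot,w^*)$. Hence $k^{-}(u)=\Pi(\cdot,w^*)^{-1}(\pi(u,w^*))$ is a $C^1$ Lipschitz left inverse of $k$.

Consider the plant with state $(x_1,\zeta)\in\mathbb R^p\times\mathbb C$ given by
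$$\begin{aligned}
\dot x_1&=q:=(k^-(u)-x_1)/\tau,\\
\dot\zeta&=\Big(\mathrm j\omega_0-\frac{a_1}2+\chi(|\zeta|^2)\,\frac{\ell^2\psi(q)-|\Delta(\zeta)|^2}{2|\zeta|^2}\Big)\zeta,\\
e&=\pi(u,w)+\chi(|\zeta|^2)\Delta(\zeta).
\end{aligned}\tag{14}$$
The terms containing $\chi$ are zero near $\zeta=0$. The right-hand sides are $C^1$ with bounded Jacobians. The equilibrium is $(k^-(u),0)$, the steady-state map is $\pi$, and $\xi=(-\tau q,\zeta)$.

For $E=|\zeta|^2$ and $d=\chi\Delta$ we have
$$\dot E=-a_1E+\chi(E)\big(\ell^2\psi(q)-|\Delta|^2\big)\le-a_1E+\ell^2|q|^2-|d|^2 .$$
For constant $u$ we have $\tau\dot q=-q$, so this inequality gives (A3) with $r=\infty$. For $u=k(\eta)$ we have $\tau\dot q=\dot\eta-q$, and therefore
$$\frac{d}{dt}\big(E+\ell^2\tau|q|^2\big)\le\ell^2|\dot\eta|^2-|d|^2 .$$
Integration gives (4). Thus (14) belongs to $\mathscr P$.

With $w=w^*$ and $v=(1-\alpha)d^*$, substitution shows that
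$$\eta=\eta^*,\qquad x_1=\eta^*-\tau q^*,\qquad\zeta=\sqrt{E^*}\,e^{\mathrm j\omega_0t}$$
is a periodic solution of the disturbed loop, with error $e^*\not\equiv0$.

If $\varepsilon>\varepsilon^\star$, take $\gamma'=1/(\varepsilon\ell)$. Then $\alpha=1$ and $v=0$, so $z=0$ is not globally attractive.

If $\varepsilon<\varepsilon^\star$ and $0\le\Gamma<\gamma/(1-\varepsilon\ell\gamma)$, take $\gamma'<\gamma$ with $\gamma'/(1-\varepsilon\ell\gamma')\ge\Gamma$. By (13), $\|e^*\|_T>\Gamma\|v\|_T$. Hence $\|e\|_{NT}-\Gamma\|v\|_{NT}$ grows like $\sqrt N$, and (11) fails with coefficient $\Gamma$. $\square$

**Remark 3.3 (Necessity of the Hypotheses).** Assume only (A1)–(A4), in the global set-point setting. Suppose that, for one plant, (10) holds about zeros $\bar\eta_w$ of $\Pi$ for all $w$, all initial states and all small $\varepsilon$. Then (A6) holds and $\gamma<\infty$, by a standard converse argument (compare [11]).

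Indeed, take $\xi(0)=0$. By (10), $\sup_t|\dot\eta|=O(\varepsilon)$, so $\sup_t|d|=O(\varepsilon)$ by (5). Hence $\eta(s/\varepsilon)$ converges to the solution of (3), which inherits the bound $Me^{-\lambda s}|\eta(0)-\bar\eta_w|$. Every $\eta$ is the equilibrium for some $w_2$, and $G$ does not depend on $w_2$. Linearizing therefore gives (A6).

Next, compare a path $\nu$ from $\bar\eta_w$ with solutions of (3) over windows of fixed length, as in Lemma 2.2. This gives $\|\nu-\bar\eta_w\|_T\le c\|\dot\nu+\Pi\|_T$, and so $\gamma\le1+cL_{\rm s}$.

## IV. Computing the Margin from Steady-State Gains

The definition of $\gamma$ involves all paths. We now replace it by pointwise tests on $G$, starting with the linear case.

### A. Linear Steady-State Maps

For constant $G$, (9) gives $\gamma=\|s(sI+G)^{-1}\|_{\mathcal H_\infty}$. When $p=2$ this norm has a closed form.

If $-G$ is Hurwitz, then $\det G>0$, so $G$ has a polar decomposition $G=R_\theta P$ with $P\succ0$. We have $\operatorname{tr}G=\cos\theta\operatorname{tr}P$ and $G_{21}-G_{12}=\sin\theta\operatorname{tr}P$. Hence the *rotation angle* $\theta=\theta(G)$ satisfies
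$$\cos\theta(G)=\frac{\operatorname{tr}G}{\sqrt{(\operatorname{tr}G)^2+(G_{21}-G_{12})^2}}>0.\tag{15}$$
For real $\omega\ne0$,
$$I+\frac{G}{\mathrm j\omega}=R_\theta\Big(\cos\theta\,I+\Big[\frac P{\mathrm j\omega}-\sin\theta\,R_\perp\Big]\Big).$$
The bracket is skew-Hermitian, so the least singular value of this matrix is at least $\cos\theta$. Equality holds when the bracket is singular, that is, when $\omega^2\sin^2\theta=\det P$. If $\theta=0$, equality holds in the limit $\omega\to\infty$. Therefore
$$\|s(sI+G)^{-1}\|_{\mathcal H_\infty}=\frac1{\cos\theta(G)}.\tag{16}$$

### B. Nonlinear Steady-State Maps

Formula (15) compares the skew part of $G$ with the rate $\operatorname{tr}G$ at which (3) contracts area. The same comparison can be made in any dimension.

Let $\|\cdot\|_{\rm a}$ be a norm on the skew-symmetric $p\times p$ matrices with $\|S\|_{\rm a}\ge\|S\|$. It may depend on $w$. Let $\mu_{\rm a}$ be its matrix measure. On these matrices define $\mathcal L_GS=-G^{\mathsf T}S-SG$, which is the second additive compound of $-G^{\mathsf T}$. For $\vartheta\ge0$, the *rotation condition* is
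$$\|G^{\mathsf T}-G\|_{\rm a}+\vartheta\,\mu_{\rm a}(\mathcal L_G)\le0\quad\text{for all }w\in\mathcal W,\ \eta\in\mathcal C_w.\tag{17}$$

**Theorem 4.1 (Sensitivity of the Reduced Dynamics).** Assume (A1)–(A6).

1. If (17) holds, then $\gamma\le\sqrt{1+\vartheta^2}$.
2. If $p=2$, then
$$\gamma\le\sup_{w\in\mathcal W,\ \eta\in\mathcal C_w}\frac1{\cos\theta(G(\eta,w))}<\infty,$$
and the first inequality is an equality in the global set-point setting.

Condition (17) covers the following cases.

*Contraction.* Suppose $\mu(-G)\le-\rho<0$ for a norm $|\cdot|_{\rm s}$, as in [1]. Take for $\|S\|_{\rm a}$ a sufficiently large multiple of $\max\{y^{\mathsf T}Sy':|y|_{\rm s},|y'|_{\rm s}\le1\}$. Since $e^{t\mathcal L_G}S=e^{-tG^{\mathsf T}}Se^{-tG}$, we get $\mu_{\rm a}(\mathcal L_G)\le-2\rho$. So (17) holds with $\vartheta=\sup\|G^{\mathsf T}-G\|_{\rm a}/(2\rho)$.

*Symmetric gains.* If $G=G^{\mathsf T}$, and in particular if $p=1$, we may take $\vartheta=0$. Then $\varepsilon^\star=1/\ell$, however small the contraction rate is.

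*Area contraction.* Take $\|S\|_{\rm a}=\|S\|_F/\sqrt2$, where $\|\cdot\|_F$ is the Frobenius norm. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $(G+G^{\mathsf T})/2$. Then (17) reads
$$\|G^{\mathsf T}-G\|_F\le\sqrt2\,\vartheta\,(\lambda_1+\lambda_2).$$
This is a quantitative form of the Hartman–Olech condition [16]. Unlike monotonicity, it allows $\lambda_1<0$.

For a fixed norm and a fixed $\vartheta$, the left side of (17) is convex in $G$. With $k(\eta)=K\eta$ and $\partial_u\pi$ in a polytope, it therefore suffices to impose (17) at the vertices, and these constraints are convex in $K$. Conditions (A5) and (A6) must be checked separately.

*Proof of Theorem 4.1.* Fix $w$ and suppress it. Put $\kappa=\sqrt{1+\vartheta^2}$. Let $\varphi_t$ be the flow of (3), and write $\Phi_t=D\varphi_t(\eta)$, $G_t=G(\varphi_t(\eta))$ and $\Pi_t=\Pi(\varphi_t(\eta))$. Then $\dot\Phi_t=-G_t\Phi_t$ and $\Pi_t=\Phi_t\Pi(\eta)$. Define
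$$V_T(\eta)=\int_0^T|\Pi_t|^2dt,\qquad\Omega_T(\eta)=\int_0^T\Phi_t^{\mathsf T}(G_t^{\mathsf T}-G_t)\Phi_t\,dt .$$
The matrix $\Omega_T$ is skew-symmetric.

*Step 1: A gradient identity.* We have
$$\nabla V_T=2\int_0^T\Phi_t^{\mathsf T}G_t^{\mathsf T}\Pi_t\,dt,\qquad\frac d{dt}\big(\Phi_t^{\mathsf T}\Pi_t\big)=-\Phi_t^{\mathsf T}(G_t^{\mathsf T}+G_t)\Pi_t .$$
Integrating the second formula and adding the first gives
$$\nabla V_T(\eta)+\Phi_T^{\mathsf T}\Pi_T=(I+\Omega_T(\eta))\,\Pi(\eta).\tag{18}$$

*Step 2: A bound on $\Omega_T$.* For $\eta\in\mathcal C$ and $0\le s\le T$, put $S(s)=\Omega_s(\varphi_{T-s}(\eta))$. Then $S(0)=0$ and
$$S'=\mathcal L_GS+G^{\mathsf T}-G,\qquad G=G_{T-s}.$$
By (17), the upper right derivative satisfies
$$D^+\|S\|_{\rm a}\le\mu_{\rm a}(\mathcal L_G)\|S\|_{\rm a}+\|G^{\mathsf T}-G\|_{\rm a}\le\mu_{\rm a}(\mathcal L_G)\big(\|S\|_{\rm a}-\vartheta\big).$$
By the comparison lemma, $\|S\|_{\rm a}-\vartheta$ stays nonpositive. Hence $\|\Omega_T(\eta)\|\le\vartheta$ for all $T\ge0$ and $\eta\in\mathcal C$.

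*Step 3: A storage function on all of $\mathcal C$.* By (A6), $\bar\eta$ is an exponentially stable equilibrium of (3). Let $\mathcal B$ be its basin of attraction, which is open. On $\mathcal B$, both $\Pi_t$ and $\Phi_t$ decay exponentially, locally uniformly in $\eta$. So $V_T$ and $\Omega_T$ converge locally uniformly to limits $V$ and $\Omega$. By (18), $V$ is $C^1$ and
$$\nabla V=(I+\Omega)\Pi\quad\text{on }\mathcal B.\tag{19}$$
On $\mathcal B\cap\mathcal C$, skew-symmetry and Step 2 give $|\nabla V|\le\kappa|\Pi|\le\kappa L_{\rm s}|\eta-\bar\eta|$.

Suppose that a segment from $\bar\eta$ to a point of $\mathcal C$ leaves $\mathcal B$, and let $\hat\eta$ be its first point outside $\mathcal B$. At all earlier points of the segment,
$$V_T\le V\le\tfrac12\kappa L_{\rm s}|\hat\eta-\bar\eta|^2 .$$
Since $V_T$ is continuous on $\mathcal C$, the same bound holds for $V_T(\hat\eta)$, for every $T$. By (6), $\int_0^\infty|\varphi_t(\hat\eta)-\bar\eta|^2dt<\infty$. The trajectory from $\hat\eta$ therefore enters $\mathcal B$, so $\hat\eta\in\mathcal B$, a contradiction. Thus $\mathcal C\subseteq\mathcal B$.

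*Step 4: Dissipation.* Let $\nu$ be a path in $\mathcal C$ starting at $\bar\eta$, and put $y=\dot\nu+\Pi(\nu)$. By (19) and $\Pi^{\mathsf T}\Omega\Pi=0$, almost everywhere
$$\begin{aligned}
|\dot\nu|^2+2\frac d{dt}V(\nu)&=|y-\Pi|^2+2(y-\Pi)^{\mathsf T}(I+\Omega)\Pi\\
&=|y|^2-|\Pi|^2+2y^{\mathsf T}\Omega\Pi\\
&=|y|^2+|\Omega^{\mathsf T}y|^2-|\Pi-\Omega^{\mathsf T}y|^2\\
&\le\kappa^2|y|^2 .
\end{aligned}$$
Since $V(\bar\eta)=0$ and $V\ge0$, integration gives (9) with constant $\kappa$. This proves statement 1.

*Step 5: Two outputs.* For $p=2$ the skew-symmetric matrices form a line, and $\mathcal L_GS=-(\operatorname{tr}G)S$. With the spectral norm, (17) becomes $|G_{21}-G_{12}|\le\vartheta\operatorname{tr}G$. So it holds with $\vartheta=\sup|\tan\theta(G)|$, which is finite because $G$ is bounded and $\operatorname{tr}G\ge2\delta$. Statement 1 now gives the upper bound.

In the global set-point setting, fix $\eta$ and $w_1$, and choose $w_2$ so that $\bar\eta_w=\eta$. Apply (9) to $\nu=\eta+\varrho\tilde\nu$, where $\tilde\nu$ is any path starting at $0$. Dividing by $\varrho$ and letting $\varrho\downarrow0$ gives
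$$\|\dot{\tilde\nu}\|_T\le\gamma\|\dot{\tilde\nu}+G(\eta,w)\tilde\nu\|_T .$$
By (16), $\gamma\ge1/\cos\theta(G(\eta,w))$. Since $G$ does not depend on $w_2$, equality follows. $\square$

Combining Theorem 3.2, Remark 3.3 and Theorem 4.1 gives the following.

**Corollary 4.2 (Two Regulated Outputs).** Let $p=2$, and assume (A1)–(A4) in the global set-point setting. There are $M,\lambda>0$ such that (10) holds for all initial states, all $w$ and all small $\varepsilon>0$ if and only if
$$\inf_{\eta,w}\operatorname{tr}G>0\quad\text{and}\quad\inf_{\eta,w}\det G>0 .$$
In that case the exact gain margin over $\mathscr P$ is
$$\varepsilon^\star=\frac1\ell\,\inf_{\eta,w}\frac{\operatorname{tr}G}{\sqrt{(\operatorname{tr}G)^2+(G_{21}-G_{12})^2}} .$$
For $0<\varepsilon<\varepsilon^\star$, the exact worst-case gain from $v$ to $e$, in the sense of (11), is $1/(\ell(\varepsilon^\star-\varepsilon))$.

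The corollary places no restriction on the number of plant states or inputs.

### C. Examples With Two and Three Outputs

**Example 4.3 (No Feedback Gives Contraction).** Let $x,u,w_1,w_2$ range over $\mathbb R^2$, and consider
$$\dot x=-x+u+w_1,\qquad e=H(x)-w_2,$$
$$H(x)=R_{\phi(x)}x,\qquad\phi(x)=\tfrac1{16}\sin\big(24\ln(1+|x|^2)\big).$$
With $\mathsf n=x/|x|$,
$$DH=R_\phi\big(I+sR_\perp\mathsf n\mathsf n^{\mathsf T}\big),\qquad s=\frac{3|x|^2}{1+|x|^2}\cos\big(24\ln(1+|x|^2)\big).$$
Hence $\det DH=1$, $\|DH\|\le(3+\sqrt{13})/2$, and $\theta(DH)=\phi+\arctan(s/2)$. Since $\cos(\tfrac1{16}+\arctan\tfrac32)>\tfrac12$, we have $\cos\theta>1/2$ and $\operatorname{tr}DH\ge1$.

Take $k(\eta)=\eta$. Then $\dot\xi=-\xi-\dot\eta$, so $\ell=(3+\sqrt{13})/2$ is a lag bound. Corollary 4.2 gives global exponential stability for every $w$ and every $\varepsilon\in(0,0.15]$.

On the other hand, at suitable points of the two axes where $\phi=0$, the Jacobian $DH$ takes the values
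$$\begin{bmatrix}1&0\\ s_1&1\end{bmatrix},\qquad\begin{bmatrix}1&s_2\\0&1\end{bmatrix},\qquad s_1,s_2>2 .$$
Their midpoint has negative determinant, so some convex combination of them is singular.

For any $C^1$ feedback $k$ and any $\eta$, we have $G=DH(k(\eta)+w_1)Dk(\eta)$, and both values of $DH$ occur as $w_1$ varies. A matrix measure is convex, and it is nonnegative at singular matrices. So no choice of $k$ and of norm makes (3) uniformly contracting on $\mathbb R^2$ in the sense of [1].

For $p\ge3$, some condition beyond (A6) is needed for global stability. The polynomial Markus–Yamabe counterexamples in [14], [15] have unbounded Jacobians, so we give an example that meets our assumptions.

**Proposition 4.4 (Three or More Outputs).** For each $p\ge3$ there is a smooth plant satisfying (A1)–(A6) in the global set-point setting, with $k(\eta)=\eta$, that has the following property. For every $\varepsilon>0$ and every $w$, a nonempty open set of initial states gives unbounded closed-loop solutions. In particular, $\gamma=\infty$.

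*Proof.* For $p=3$ take $\dot x=-x+u$ and $e=H(x)-w$, where
$$H(x)=\begin{bmatrix}2x_1+\sin x_1-x_2\\2x_1+\sin x_1-x_3\\ \frac{17}4x_1+4\sin x_1+\frac14\sin2x_1\end{bmatrix}.$$
With $q=2+\cos x_1\in[1,3]$,
$$\det(sI+DH(x))=s^3+qs^2+qs+q^2-\tfrac14 .$$
The coefficients are positive and $q\cdot q>q^2-\frac14$, so this polynomial is Hurwitz. Compactness of $[1,3]$ gives (A6).

Write $H(x)=\bar Gx+O(1)$, where $\bar G$ is obtained by deleting the sines. Then
$$\det(sI+\bar G)=s^3+2s^2+2s+\tfrac{17}4 .$$
Since $2\cdot2<\frac{17}4$, Routh's test gives a root $s_0$ with $\operatorname{Re}s_0>0$.

The closed loop is a bounded perturbation of the linear system $\dot x=-x+\eta$, $\dot\eta=-\varepsilon\bar Gx$. This system has the eigenvalue
$$s_1=\tfrac12\big(-1+\sqrt{1+4\varepsilon s_0}\big).$$
Its real part is positive, because the principal square root has real part at least $\sqrt{1+4\varepsilon\operatorname{Re}s_0}$. Pairing the state with a corresponding left eigenvector gives a scalar $y$ with $\dot y=s_1y+O(1)$. So $|y(t)|\to\infty$ whenever $|y(0)|$ is large enough. Statement 2 of Theorem 3.2 then forces $\gamma=\infty$.

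For $p>3$, append the channels $\dot x_i=-x_i+u_i$, $e_i=x_i-w_i$. $\square$

## V. Conclusions

Under (A1)–(A5), the uniform Davison–Morari condition can replace contraction in the local low-gain theorem of [1]. In the global setting, the steady-state map and a lag bound determine the worst-case gain margin and the worst-case sensitivity exactly. For two outputs and arbitrary set-points, both are given by the rotation angle of the steady-state gain. For three or more outputs the Hurwitz condition does not ensure a positive margin, and the rotation condition (17) is a sufficient supplement.

We have not settled the boundary value $\varepsilon=\varepsilon^\star$. The bound (11) is taken relative to the equilibrium and is not incremental. For $p\ge3$ we have only an upper bound on $\gamma$ in terms of $G$.
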